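# Limited-Memory Methods with Quadratic Termination Are Not Strongly Convergent under the Wolfe Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for nonlinear conjugate gradient methods with Wolfe or exact steps usually give only $\liminf\|g_k\|=0$. We show that no formula in a broad class can improve this to $\lim\|g_k\|=0$ under the Wolfe conditions. The class contains every method that has quadratic termination and combines the current gradient with the last $m$ gradients and directions, by a dimension-independent rule based on inner products, steplengths and function values. For each $n\ge m+2$ we construct one $C^\infty$ function on $\mathbf R^n$, with bounded level sets, on which all these methods produce the same iterates and have nonstationary accumulation points. Each step is the first local minimizer on its ray and satisfies the strong Wolfe conditions for every decrease parameter $\delta\le1/2$. The bound on $n$ is sharp. If the line search minimizes globally along each ray, the failure persists for all methods in the class that ignore function values, while a method that uses them can avoid it.

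## 1. Introduction

We study line search methods for the problem

$$\min\{f(x)\mid x\in\mathbf R^n\},\tag{1.1}$$

where $f$ is smooth and possibly nonconvex. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A nonlinear conjugate gradient method takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1.2}$$

The Hestenes-Stiefel (HS), Fletcher-Reeves (FR), Polak-Ribière-Polyak (PRP) and Dai-Yuan (DY) choices [1–4] are

$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\quad\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad\beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad\beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.\tag{1.3}$$

Later proposals truncate $\beta_k$ [5], use secant conditions [6], add function values [7], or enforce sufficient descent [8–10]. With exact line searches, all of them minimize a strictly convex quadratic in at most $n$ steps.

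For nonconvex functions, the theorems for FR [11, 12], DY [4], PRP+ [5] and the methods of [6–8, 10] conclude that $\liminf\|g_k\|=0$. Steepest descent satisfies $\lim\|g_k\|=0$, so all its accumulation points are stationary. The textbook [13, Section 3.2] notes this difference. Grippo and Lucidi [14] obtained the stronger conclusion for PRP through a special line search. It is natural to ask whether a better formula could obtain it with a standard one.

Known counterexamples concern particular methods for which even the weaker conclusion fails. They include Powell's for PRP [11], those of Dai [15] and Mascarenhas [16] for BFGS, and Diao's [17] for a class containing HS and BFGS, on a function with unbounded level sets. They do not apply to the convergent methods above.

Our starting point is the paper of Zhang, Xiao and Wei [10] on three-term Dai-Liao and Li-Tang-Wei methods, called MDL and MLTW. They prove $\liminf\|g_k\|=0$ under a line search that demands a decrease proportional to $\|s_k\|^2$. They prove quadratic termination under a different line search, global minimization along the ray. MLTW also uses function values. We determine when quadratic termination and $\lim\|g_k\|=0$ can hold for one method with one standard line search, and whether function values help.

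For methods of memory $m$ with quadratic termination, as defined in Section 2, the following table shows when some method guarantees $\lim\|g_k\|=0$ in $\mathbf R^n$.

| Line search | Without function values | With function values |
|---|---|---|
| Strong Wolfe ($\delta\le1/2$), or first stationary point | if and only if $n\le m+1$ | if and only if $n\le m+1$ |
| Global minimizer on the ray | if and only if $n\le m+1$ | for every $n$ |

All the formulas above have $m=1$, so one function of three variables defeats them all. L-BFGS [18] is covered for every memory. We are not aware of an earlier example with a nonstationary accumulation point for FR, DY or PRP+ under these assumptions.

Section 2 shows that quadratic termination determines a method's behavior on certain data. Sections 3 and 4 construct the counterexamples. Section 5 proves the positive entries of the table and discusses the scope of the results.

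## 2. Methods with Quadratic Termination

We use the following standard assumptions.

*Assumption 2.1.* The function $f$ is bounded below, and the level set $\{x\mid f(x)\le f(x_0)\}$ is bounded.

*Assumption 2.2.* The gradient of $f$ is Lipschitz continuous on $\mathbf R^n$ with constant $L$.

### 2.1. Line Searches

The *strong Wolfe search* returns any $\alpha_k>0$ such that

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\tag{2.1}$$

where $0<\delta<\sigma<1$ and $\delta\le1/2$. The *Curry search* returns the smallest positive stationary point of $\alpha\mapsto f(x_k+\alpha d_k)$. The *global search* returns a minimizer of this function over $\alpha\ge0$.

A method is *strongly convergent in $\mathbf R^n$* under a line search if every run with that search, on every problem satisfying Assumptions 2.1-2.2, either stops at a stationary point or satisfies $\lim\|g_k\|=0$.

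### 2.2. Methods of Memory $m$

*Definition 2.3.* Let $m\ge1$. The *window* at iteration $k$ consists of $g_{k-m},\dots,g_k$ and $d_{k-m},\dots,d_{k-1}$, with negative indices omitted. The *record* at iteration $k$ consists of $\alpha_0,\dots,\alpha_{k-1}$, the values $f_0,\dots,f_k$, and the Gram matrices of all windows up to iteration $k$.

A method has *memory $m$* if $d_k$ is a linear combination of the vectors in the current window, with coefficients determined from the record by a rule that does not depend on $n$. It is a *gradient method* if the rule ignores the function values.

The rule may be discontinuous, may depend on $k$, and may maintain any number of scalar parameters. Only its access to old vectors is limited.

*Definition 2.4.* A method has *quadratic termination* if, for every $n$ and every strictly convex quadratic on $\mathbf R^n$, it generates descent directions and reaches the minimizer in at most $n$ exact line searches, from any starting point.

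The methods of [1–10] have memory one and quadratic termination. Both properties survive the addition of Powell's restart test on $|g_k^Tg_{k-1}|/\|g_k\|^2$ [19]. L-BFGS with $m$ pairs and the usual scalar initial matrix has memory $m$ and quadratic termination.

Consider points $x_k$, nonzero vectors $g_k$ and numbers $t_k>0$ such that

$$h_0=-g_0,\qquad h_k=-g_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}h_{k-1},\qquad x_{k+1}=x_k+t_kh_k,\tag{2.2}$$

$$g_k^Th_i=0\quad\text{for }\max\{0,k-m-1\}\le i<k.\tag{2.3}$$

We also use the condition

$$f_k-f_{k+1}=\tfrac12t_k\|g_k\|^2.\tag{2.4}$$

The next lemma shows that a method of memory $m$ cannot distinguish such data from a quadratic. Its proof uses the observation of Hestenes and Stiefel [1, Section 18] that the coefficients of the linear conjugate gradient method can be prescribed freely.

**Lemma 2.5.** *Let (2.2)-(2.3) hold for $k$ in a finite or infinite initial segment of the nonnegative integers. Let $f$ have value $f_k$ and gradient $g_k$ at $x_k$, and suppose that the line search from $x_k$ along any positive multiple of $h_k$ returns $x_{k+1}$. Then every gradient method of memory $m$ with quadratic termination, started at $x_0$, generates the points $x_k$. If (2.4) also holds, so does every method of memory $m$ with quadratic termination.*

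*Proof.* We show by induction that $d_k$ is a positive multiple of $h_k$. Assume this for all indices below $k$.

Choose mutually orthogonal vectors $\tilde g_0,\dots,\tilde g_k\in\mathbf R^{k+1}$ with $\|\tilde g_i\|=\|g_i\|$, and put $\tilde g_{k+1}=0$. Define $\tilde h_i$ and $\tilde x_i$ from them by (2.2), with $\tilde x_0=0$ and the same $t_i$. The vectors $\tilde h_0,\dots,\tilde h_k$ form a basis. Moreover, $\tilde h_j^T\tilde g_i$ equals $-\|g_j\|^2$ for $i\le j$ and zero for $i>j$.

Define a matrix $A$ by $A\tilde h_i=(\tilde g_{i+1}-\tilde g_i)/t_i$ for $0\le i\le k$. Then $\tilde h_j^TA\tilde h_i=0$ for $i\ne j$, and $\tilde h_i^TA\tilde h_i=\|g_i\|^2/t_i$. Hence $A$ is symmetric and positive definite. The quadratic

$$q(x)=f_0+\tilde g_0^Tx+\tfrac12x^TAx$$

has gradient $\tilde g_i$ at $\tilde x_i$. Its exact steps along the $\tilde h_i$ are $t_i$, and its minimizer is $\tilde x_{k+1}$. Under (2.4), $q(\tilde x_i)=f_i$ for $i\le k$.

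Let $a<b\le a+m$. Since $g_a$ is a combination of $h_a$ and $h_{a-1}$, (2.3) gives $g_b^Tg_a=g_b^Th_a=0$. Also,

$$g_a^Th_a=-\|g_a\|^2,\qquad \|h_a\|^2=\|g_a\|^2+(\beta_a^{\rm FR})^2\|h_{a-1}\|^2,$$

$$h_b=\frac{\|g_b\|^2}{\|g_a\|^2}h_a-\sum_{i=a+1}^b\frac{\|g_b\|^2}{\|g_i\|^2}g_i,$$

where terms involving $h_{-1}$ are omitted. Thus the gradient norms determine all inner products among the $g_i$ and $h_i$ whose indices differ by at most $m$. These inner products agree with those of the $\tilde g_i$ and $\tilde h_i$.

Now run the method on $q$ from $\tilde x_0$, and call its directions $\tilde d_l$. Suppose that the two runs have the same record at iteration $l\le k$, ignoring function values in the case of a gradient method. They then use the same coefficients, so

$$\|d_l-ch_l\|=\|\tilde d_l-c\tilde h_l\|\quad\text{for every }c.\tag{2.5}$$

For $l<k$ it follows that $d_l$ and $\tilde d_l$ are the same positive multiple of $h_l$ and $\tilde h_l$. The steplengths agree, and so do the next records. Therefore (2.5) holds for $l=k$.

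The run on $q$ has taken $k$ steps in $\mathbf R^{k+1}$, so its next step must reach $\tilde x_{k+1}$. Hence $\tilde d_k=c\tilde h_k$ with $c>0$, and (2.5) gives $d_k=ch_k$. □

## 3. Failure under the Wolfe and Curry Searches

We construct a path that spirals toward a regular polygon. Let $p$ be the magnitude of the slope of $f$ along the path. By (2.2), a new gradient of norm one turns the path by an angle of only about $p$. A gradient of norm comparable to $p$ turns it by a fixed angle and reduces $p$ by a fixed factor. We put large gradients on the sides of the polygon and small ones at its corners.

Prescribing an orbit near a limit cycle and then interpolating an objective is the approach of [11, 15, 16]. Here the loops approach their limit at a polynomial rate while the slopes decay exponentially, which permits $C^\infty$ interpolation.

We treat three cases together. Each fixes an integer $N$ and an angle $\omega$.

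* **(A)** $n\ge m+2$, $N=m$ and $\omega=\pi/3$.
* **(B)** $n\ge m+3$, $N$ is any positive multiple of $m+1$, and $\omega=\pi/3$.
* **(R)** The method is started afresh every $T\ge2$ iterations, $n\ge2+\min\{T-1,m+1\}$, $N=T-1$ and $\omega=\pi/2$.

Write $x=(w,z)\in\mathbf R^2\times\mathbf R^{n-2}$, and identify the $w$-plane with $\{z=0\}$. Let $E_1,\dots,E_{n-2}$ be the coordinate vectors of the $z$-space. Put

$$\nu_j=(\cos j\omega,\sin j\omega),\qquad\tau_j=(-\sin j\omega,\cos j\omega),\qquad r_j=1+1/j.$$

We use the last formula for real $j$ as well. Let $J$ be a sufficiently large integer. Constants denoted by $C$ do not depend on $J$ or on the iteration.

For each integer $j\ge J$, *edge $j$* is the segment of points $r_j\nu_j+\xi\tau_j$ with

$$\frac{r_j\cos\omega-r_{j-1}}{\sin\omega}\le\xi\le\frac{r_{j+1}-r_j\cos\omega}{\sin\omega}.\tag{3.1}$$

Each edge ends where the next begins. The edges approach a regular hexagon or square.

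Write $k=(N+1)(j-J)+i$ with $0\le i\le N$. Throughout, $j$ and $i$ refer to this representation of $k$. Let $\hat x_k$ be the point at the fraction $i/(N+1)$ of edge $j$, and put $\ell_k=\|\hat x_{k+1}-\hat x_k\|$. Then $1/(N+1)\le\ell_k\le C$. We call $k$ a *corner* if $i=0$, and *inner* otherwise.

Let $M=2\pi(N+1)/\omega$, and let $[k]$ be the residue of $k$ modulo $M$. Along each residue $a$, the points $\hat x_k$ converge to a point $\bar x_a$ of the limit polygon.

Set $\iota(k)=0$ at corners. At inner indices, let $\iota(k)\in\{1,\dots,m+1\}$ be congruent to $i$ modulo $m+1$. In all three cases $\iota(k)\le n-2$. Define $\gamma_{[k]}=0$ at corners and $\gamma_{[k]}=-E_{\iota(k)}$ at inner indices.

We now define the actual path. It carries orthonormal frames $U_k$, each with a leading vector $u_k$ and further vectors numbered $0,\dots,n-2$. Start with $p_0=2^{-J}$. For $k\ge1$, put

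$$(\varphi_k,p_k)=\begin{cases}(\omega,\ p_{k-1}/2),&k\text{ a corner},\\(\arctan p_{k-1},\ p_{k-1}\cos\varphi_k),&k\text{ inner}.\end{cases}\tag{3.2}$$

Let $e_k$ be vector number $\iota(k)$ of $U_{k-1}$. Obtain $U_k$ by rotating the pair $(u_{k-1},e_k)$ through $\varphi_k$, leaving the other frame vectors fixed. Define

$$u_k=\cos\varphi_k\,u_{k-1}+\sin\varphi_k\,e_k,\qquad g_k=-\frac{p_k}{\sin\varphi_k}e_k.\tag{3.3}$$

Finally, put $g_0=-p_0u_0$ and

$$x_{k+1}=x_k+\ell_ku_k,\qquad h_k=\frac{\|g_k\|^2}{p_k}u_k,\qquad t_k=\frac{\ell_kp_k}{\|g_k\|^2}.\tag{3.4}$$

The initial data $U_0$ and $x_0$ are chosen in Lemma 3.2.

**Lemma 3.1.** *One has $g_k^Tu_k=-p_k$ and $g_{k+1}^Tu_k=0$ for all $k$, and $\|g_k\|=1$ for inner $k$. In cases (A) and (B), (2.2)-(2.3) hold. In case (R), they hold on each block of $T$ indices that begins at a corner.*

*Proof.* The first assertions follow from (3.2)-(3.3). Let $k\ge1$, and exclude the corners in case (R). Then $p_k=p_{k-1}\cos\varphi_k$, so

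$$h_k=\frac{\|g_k\|^2}{p_{k-1}}u_{k-1}+\|g_k\|e_k=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}h_{k-1}-g_k.$$

At $k=0$, and at the corners in case (R), we have $h_k=-g_k$. This proves (2.2).

In cases (A) and (B), any $m+1$ consecutive values of $\iota$ are distinct. Thus $e_k$ is unchanged by the preceding $m$ rotations. It belongs to each of the frames $U_{k-m-1},\dots,U_{k-1}$ that exists, and so is orthogonal to their leading vectors. This proves (2.3). In case (R), the same argument applies within each block. □

Let $\hat U_k$ be the frame $(\tau_j,-\nu_j,E_1,\dots,E_{n-2})$. Let $S_k=[x_k,x_{k+1}]$ and $\Gamma_k=S_{k-1}\cup S_k$, with $\Gamma_0=S_0$.

**Lemma 3.2.** *The initial data can be chosen so that*

$$p_k+\|U_k-\hat U_k\|+\|x_k-\hat x_k\|+\|g_k-(0,\gamma_{[k]})\|\le C2^{-j}.\tag{3.5}$$

*If $J$ is large enough, then*

$$\operatorname{dist}(\Gamma_k,\Gamma_l)\ge\frac1{2j^2}\quad\text{whenever }[l]=[k]\text{ and }l\ne k.\tag{3.6}$$

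*Proof.* By (3.2), $p_k\le2^{-j}$, and $\varphi_k\le2^{-j}$ at inner indices. The frames $\hat U_k$ satisfy the same recursion as $U_k$, with the inner angles replaced by zero. Hence

$$\|U_k\hat U_k^T-U_{k-1}\hat U_{k-1}^T\|$$

is zero at corners and at most $2^{-j}$ otherwise. The products $U_k\hat U_k^T$ therefore converge to an orthogonal matrix. Multiply all the frames $U_k$ by its inverse. The limit becomes the identity, and summing the tail gives $\|U_k-\hat U_k\|\le C2^{-j}$.

The increments of $x_k-\hat x_k$ are $\ell_k(u_k-\tau_j)$, so this sequence also converges. Choose $x_0$ to make its limit zero, and sum the tail again. The gradient estimate follows from (3.3), since $g_k=-e_k$ at inner indices and $\|g_k\|\le Cp_k$ at corners.

The function $\mu(x)=\max_l\nu_l^Tw$ is 1-Lipschitz. For large $J$, it takes values in $[r_j,r_{j-1}]$ on edge $j$. By (3.5),

$$\mu(\Gamma_k)\subset[r_{j+1/2},\,r_{j-5/2}].$$

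Distinct indices with the same residue have edge numbers that differ by at least four. The corresponding intervals are separated by at least $r_{j+1/2}-r_{j+3/2}\ge1/(2j^2)$. □

**Lemma 3.3.** *Put $f_k=\frac12\sum_{l\ge k}p_l\ell_l$ and $\kappa_k=p_k/\ell_k$. There is an $f\in C^\infty(\mathbf R^n)$, equal to $\|x\|^2$ outside a compact set, such that $\nabla f(x_k)=g_k$ and*

$$f(x_k+\xi u_k)=f_k-p_k\xi+\tfrac12\kappa_k\xi^2\tag{3.7}$$

*for all $\xi$ in a neighborhood of $[0,\ell_k]$, for every $k$.*

*Proof.* Let $H_0=\kappa_0I$ and, for $k\ge1$,

$$H_k=\kappa_{k-1}I+\frac{\kappa_k-\kappa_{k-1}}{\sin^2\varphi_k}e_ke_k^T.$$

Define the local models

$$Q_k(x)=f_k+g_k^T(x-x_k)+\tfrac12(x-x_k)^TH_k(x-x_k).$$

We have $u_k^TH_ku_k=u_k^TH_{k+1}u_k=\kappa_k$. By Lemma 3.1, both $Q_k$ and $Q_{k+1}$ restrict to the parabola (3.7) on the line through $S_k$.

At an inner index, $\kappa_k=\kappa_{k-1}\cos\varphi_k$, so $\|H_k\|\le2\kappa_{k-1}$. At a corner, $\sin\varphi_k=\sin\omega$. Thus $\|H_k\|\le C2^{-j}$ in both cases. Together with (3.5), this shows that all coefficients of the polynomial

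$$P_k(x)=Q_k(x)-\gamma_{[k]}^Tz$$

are bounded by $C2^{-j}$.

Choose a smooth partition of unity $\{\chi_a\}$ in the polar angle of $w$. Require that $\chi_a=1$ near the angle of $\bar x_a$, and that $\chi_a=0$ outside the arc from $\bar x_{a-1}$ through $\bar x_a$ to $\bar x_{a+1}$. For large $J$, only $\chi_{[k]}$ and $\chi_{[k+1]}$ are nonzero near $S_k$, and $\chi_{[k]}=1$ near $x_k$.

By mollifying an indicator function, choose $\zeta_k\in C^\infty$ that equals one near $\Gamma_k$ and vanishes at distance at least $1/(4j^2)$ from $\Gamma_k$. Its derivatives of order $b$ can be bounded by $C_bj^{2b}$. Let $\psi$ be a smooth function that equals one near the limit polygon and has compact support in $\{w\ne0\}$. Define

$$f=\psi\Bigl(\sum_a\chi_a\gamma_a^Tz+\sum_{k\ge0}\chi_{[k]}\zeta_kP_k\Bigr)+(1-\psi)\|x\|^2.\tag{3.8}$$

Since $\sum_jj^{2b}2^{-j}<\infty$ for every $b$, the series and all its derivatives converge uniformly on the support of $\psi$. Hence $f\in C^\infty$.

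For large $J$, $\psi=1$ near the whole path. By (3.6), on a neighborhood of $S_k$ the only nonzero terms of the series are those with indices $k$ and $k+1$. There

$$f=\chi_{[k]}Q_k+\chi_{[k+1]}Q_{k+1},\qquad\chi_{[k]}+\chi_{[k+1]}=1.$$

This proves (3.7). Near $x_k$ we have $f=Q_k$, which gives the gradient. □

The first main result follows from these lemmas.

**Theorem 3.4.** *In each of the cases (A), (B) and (R), there are a function $f\in C^\infty(\mathbf R^n)$ satisfying Assumptions 2.1-2.2 and a sequence $\{x_k\}$ with the following properties.*

1. *Every method of memory $m$ with quadratic termination generates $\{x_k\}$ when started at $x_0$ with the Curry search. In case (R), the method is restarted every $T$ iterations.*
2. *Every step ends at a strict local minimizer on its ray and satisfies (2.1) for all $\delta\le1/2$ and all $\sigma>0$.*
3. *One has $\|g_k\|=1$ whenever $k$ is not a multiple of $N+1$. The iterates have $M$ accumulation points, and $\|\nabla f\|=1$ at a fraction $N/(N+1)$ of them.*

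*In particular, no such method is strongly convergent in $\mathbf R^n$, $n\ge m+2$, under the Curry or strong Wolfe search.*

*Proof.* Take $f$ from Lemma 3.3. It is smooth and equals $\|x\|^2$ outside a compact set, so it satisfies both assumptions.

By (3.7), the first stationary point on the ray from $x_k$ along $u_k$ is the strict local minimizer $x_{k+1}$. Also,

$$f_k-f_{k+1}=\tfrac12p_k\ell_k=\tfrac12t_k\|g_k\|^2=-\tfrac12g_k^Ts_k.$$

This proves part 2 and (2.4). Part 1 follows from Lemmas 2.5 and 3.1, applied to each block in case (R).

By (3.5), the accumulation points are the $\bar x_a$, and $\nabla f(\bar x_a)=(0,\gamma_a)$. Together with Lemma 3.1, this proves part 3. The last assertion follows from case (A). □

In case (B), $N$ is arbitrarily large. Thus, for $m=1$, there is a function of four variables on which more than 99 percent of the iterates have gradient norm exactly one. Case (R) shows that restarting these methods every $n$ iterations does not help when $n\ge4$.

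## 4. Failure under the Global Search

We keep the path and the gradients of case (A), and change the function values to

$$f_k=\sum_{l\ge k}p_l^2.\tag{4.1}$$

Condition (2.4) no longer holds. Theorem 5.2 will show that this is unavoidable.

**Lemma 4.1.** *For large $J$, there is an $f\in C^\infty(\mathbf R^n)$ satisfying Assumptions 2.1-2.2 such that, for every $k$, one has $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$, and $x_{k+1}$ is the unique minimizer of $f$ on the ray $x_k+\mathbf R_+u_k$.*

*Proof.* We first construct a function with a well at each $\bar x_a$, then correct it at the iterates, and finally compare values along a ray.

*The wells.* We have

$$r_{j\pm1}=1+\frac{r_j-1}{1\pm(r_j-1)}.$$

By (3.1), therefore, $\tau_j^T\hat x_k=\Xi_i(r_j)$ for a function $\Xi_i$ that is analytic near $1$ and independent of $j$. For $a=[k]$, define

$$b_a(w)=\tau_j^Tw-\Xi_i(\nu_j^Tw)$$

near $\bar x_a$. This function depends only on $a$, and it vanishes at $\bar x_a$ and at every $\hat x_k$ with residue $a$.

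Its derivative along $\tau_j$ is one. At a corner, $\Xi_0'(1)=-1/\sqrt3$ and $\tau_{j-1}=(\tau_j+\sqrt3\nu_j)/2$. So its derivative at $\bar x_a$ along $\tau_{j-1}$ is also one. Consequently, if $\tau$ is the direction of a side of the hexagon through $\bar x_a$, the Hessian of

$$W_a(x)=b_a(w)^2+\|z\|^2$$

at $\bar x_a$ restricts to $2I$ on $\operatorname{span}\{\tau,E_1,\dots,E_{n-2}\}$.

Choose small disjoint closed balls $B_a$ centered at the $\bar x_a$, with the following properties. Among the six lines containing the sides of the hexagon, $B_a$ meets only those through $\bar x_a$. Throughout $B_a$, the derivatives of $b_a$ along those lines exceed $1/2$, and the restricted Hessians above exceed $\frac32I$.

Let $B_a'$ be the concentric open ball of half the radius. Let $\rho_a$ be a smooth cutoff with values in $[0,1]$, equal to one on $B_a'$ and supported in $B_a$. With $K=5m(m+1)^2$, put

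$$F=\sum_a\rho_a(\gamma_a^Tz+KW_a)+\Bigl(1-\sum_a\rho_a\Bigr)K(1+\|x\|^2).$$

Then $F(\hat x_k)=0$ and $\nabla F(\hat x_k)=(0,\gamma_{[k]})$. On the six lines, $F$ is positive except at the $\bar x_a$.

*The corrections.* Let $R_k$ be the affine function for which $F+R_k$ has value $f_k$ and gradient $g_k$ at $x_k$. By (3.5), its coefficients are bounded by $C2^{-j}$.

Let $\zeta_k$ now be a rescaled fixed bump function with values in $[0,1]$. It equals one within distance $1/(16j^2)$ of $x_k$ and vanishes beyond distance $1/(8j^2)$. For large $J$, its support lies in $B_{[k]}'$. By (3.6), the supports are disjoint. Define

$$f=F+\sum_k\zeta_kR_k.$$

As in Lemma 3.3, $f$ is smooth. It has the required values and gradients. It is a coercive quadratic outside a compact set, so both assumptions hold.

*The rays.* Fix $k$, and take $x$ on the ray from $x_k$. On bounded sets, this ray is within $C/J$ of one of the six lines. Hence, outside the balls $B_a'$, it satisfies $f=F\ge c$ for a constant $c>0$ independent of $J$ and $k$. For large $J$, we have $c>f_{k+1}$.

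The ray meets only those balls $B_a'$ that contain a point $x_l$ with $l\ge k$ and $\hat x_l$ on edge $j$, including its endpoint. In particular, $l\le k+m+1$. Suppose that $x$ lies in such a ball.

No correction other than $\zeta_lR_l$ is active at $x$. Indeed, any other $\hat x_{l'}$ with the same residue lies on an edge $j'\ne j$ with $j'\equiv j\pmod6$. Thus $\nu_j^T\hat x_{l'}=r_{j'}$, and

$$|r_{j'}-r_j|\ge j^{-2}+(j')^{-2}.$$

Within the ball, the ray satisfies $|\nu_j^Tw-r_j|\le C2^{-j}$. By (3.5), it misses the support of $\zeta_{l'}$.

Put $v=x-x_l$. This vector lies in the span of $u_k$ and the vectors numbered $1,\dots,m$ in $U_k$. By (3.5), that subspace is within $C2^{-j}$ of $\operatorname{span}\{\tau_j,E_1,\dots,E_m\}$. So $v^T\nabla^2Fv\ge K\|v\|^2$ throughout the ball, and

$$(F+R_l)(x)\ge f_l+g_l^Tv+\tfrac12K\|v\|^2.$$

Wherever $\zeta_l\ne1$, we have $\|v\|\ge1/(16(j+1)^2)$, and hence $|R_l(x)|\le K\|v\|^2/4$ for large $J$. Therefore

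$$f(x)\ge f_l+g_l^Tv+\tfrac14K\|v\|^2.\tag{4.2}$$

There are three possibilities.

If $l=k$, then $g_k^Tv=-p_k\|v\|$. So $f(x)\ge f_k-p_k^2/K>f_{k+1}$.

If $l=k+1$, then $g_l^Tv=0$. So $f(x)>f_{k+1}$ unless $x=x_{k+1}$.

If $l\ge k+2$, then $v$ is a multiple of $u_k$ minus $\sum_{b=k+1}^{l-1}\ell_bu_b$. By (2.3), $g_l^Tv=0$. Also, $e_{k+1}^Tu_k=0$ and $e_{k+1}^Tu_{k+1}=p_{k+1}$. For $k+1<b<l$, the vector $e_b$ is orthogonal to $e_{k+1}$, so (3.3) gives $e_{k+1}^Tu_b\ge0$. Hence

$$\|v\|\ge|e_{k+1}^Tv|\ge\frac{p_{k+1}}{m+1}.$$

Since $f_{k+1}-f_l\le mp_{k+1}^2$, (4.2) gives

$$f(x)\ge f_l+\tfrac54mp_{k+1}^2>f_{k+1}.$$

This proves that $x_{k+1}$ is the unique minimizer. □

**Theorem 4.2.** *For every $n\ge m+2$, there are a function $f\in C^\infty(\mathbf R^n)$ satisfying Assumptions 2.1-2.2 and a starting point with the following property. Under the global search, all gradient methods of memory $m$ with quadratic termination generate the same iterates, and $\|g_k\|=1$ whenever $k$ is not a multiple of $m+1$. These iterates have nonstationary accumulation points.*

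*Proof.* Combine Lemmas 2.5, 3.1 and 4.1. The accumulation points and their gradients are given by (3.5). □

The Li-Tang-Wei methods [7] and MLTW [10] use function values only through $\max\{\lambda_k,0\}$, where

$$\lambda_k=\frac{2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k}{\|s_k\|^2}.$$

On this example, $\lambda_k=(2p_k^2-p_k\ell_k)/\ell_k^2<0$. These methods therefore coincide with their Dai-Liao counterparts, which are gradient methods, and they fail as well.

## 5. Strongly Convergent Methods

We now show that the restrictions on dimension and on function values are necessary. We also show that keeping one old vector can remove the obstruction. The following algorithm serves only this purpose. Testing for quadratic behavior and falling back on a safe method is also used, for convex problems, by Karimi and Vavasis [20].

*Algorithm 5.1.* Fix one of the tests listed below.

*Step 1.* Choose $x_0$. Set $d_0=-g_0$ and $k=0$.

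*Step 2.* Stop if $g_k=0$. Otherwise compute $\alpha_k$, set $x_{k+1}=x_k+\alpha_kd_k$, and increase $k$ by one.

*Step 3.* Put $h=-g_k+\beta_k^{\rm FR}d_{k-1}$. If the test holds now and has never failed, set $d_k=h$. Otherwise set $d_k=-g_k$. Return to Step 2.

The tests are as follows.

* **(T1)** $g_k$ is orthogonal to every other vector in the window of memory $m$.
* **(T2)** $f_{k-1}-f_k\ge\alpha_{k-1}\bigl(\frac14\|g_{k-1}\|^2+\max\{g_k^Tg_{k-1},0\}\bigr)$.
* **(T3)** $g_k^Th<0$, $\ g_k^Tg_{k-1}\le\frac12\|g_{k-1}\|^2$ and $h^T(x_k-x_0)\ge0$.

With (T1), the algorithm is a gradient method of memory $m$. With (T2), it has memory one. With (T3), it stores $x_0$ and lies outside Definition 2.3.

**Theorem 5.2.** *Algorithm 5.1 has quadratic termination with each test. Under Assumptions 2.1-2.2, it satisfies $\sum_k\|g_k\|^2<\infty$ in each of the following cases:*

1. *test (T1), $n\le m+1$, and any of the three line searches;*
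2. *test (T2), any $n$, and the global search;*
3. *test (T3), any $n$, and any of the three line searches.*

*In the second case, $\sum_k\|g_k\|^2\le10L(f_0-\inf f)$.*

*Proof.* On a strictly convex quadratic with exact steps, the FR iteration has mutually orthogonal gradients. It also satisfies $f_k-f_{k+1}=\alpha_k\|g_k\|^2/2$ and $d_k^Td_l>0$ [1]. All tests therefore hold until termination.

By the standard estimates [13, Chapter 3], a steepest descent step decreases $f$ by at least $\delta(1-\sigma)\|g_k\|^2/L$ under (2.1). Under the other two searches, the decrease is at least $\|g_k\|^2/(2L)$. So the series converges whenever the test fails at some iteration.

In case 1, suppose that the test holds for $k=1,\dots,m+1$ and that the method has not stopped. Then $g_0,\dots,g_{m+1}$ are nonzero and mutually orthogonal. For the pair $g_0,g_{m+1}$, this follows because $g_0$ is a combination of $g_1$ and $d_1$. This is impossible when $n\le m+1$.

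In case 2, let $k\ge1$ and suppose that the test holds through iteration $k+1$. The point

$$x_{k+1}+\alpha_kg_k=x_k+\alpha_k\beta_k^{\rm FR}d_{k-1}$$

lies on the previous search ray, on which $x_k$ is a global minimizer. Hence

$$f_k\le f(x_{k+1}+\alpha_kg_k)\le f_{k+1}+\alpha_kg_{k+1}^Tg_k+\tfrac12L\alpha_k^2\|g_k\|^2.\tag{5.1}$$

Together with (T2), this gives $\alpha_k\ge1/(2L)$, and then $f_k-f_{k+1}\ge\|g_k\|^2/(8L)$. Steepest descent steps satisfy the same bound on the decrease. At most one step remains, the one just before the first failed test. For that step, $\|g_k\|^2\le2L(f_0-\inf f)$. Summation gives the stated estimate.

In case 3, suppose that the test never fails. Then

$$\|x_{k+1}-x_0\|^2\ge\|x_k-x_0\|^2+\|s_k\|^2.$$

The level set is bounded, so $\sum\|s_k\|^2<\infty$. The test also gives $\|g_k\|\le2\|y_k\|\le2L\|s_k\|$, which completes the proof. □

**Corollary 5.3.** *Let $m\ge1$, and consider methods of memory $m$ with quadratic termination.*

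1. *Under the strong Wolfe or Curry search, one that is strongly convergent in $\mathbf R^n$ exists if and only if $n\le m+1$. The same is true among gradient methods.*
2. *Under the global search, a gradient method that is strongly convergent in $\mathbf R^n$ exists if and only if $n\le m+1$. If function values are allowed, there is a method of memory one that is strongly convergent in every dimension.*

*Proof.* Combine Theorems 3.4, 4.2 and 5.2. □

The counterexamples are specially constructed and assume exact arithmetic. They satisfy $\liminf\|g_k\|=0$, so a gradient stopping test would eventually succeed at a corner. They do not apply to angle safeguards that give up quadratic termination, or to line searches that reject some exact steps, such as those of [10, 14].

Within the class of Definition 2.3, however, the limit inferior in the classical theorems cannot be replaced by a limit, whatever formula is used. For $n\ge m+2$, strong convergence with quadratic termination requires either a different line search or information that these methods do not retain.
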